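# Output Poisoning Reduces to Input Poisoning under Repeated Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Under local differential privacy (LDP), forging a message is far more harmful than lying about an input. For $m$-sparse vectors in dimension $d$, a fraction $\eta$ of users can shift the mean by order $\eta m$ in $\ell_1$ with false inputs, but by order $\eta\sqrt{dm}/\epsilon$ with forged messages. In a single collection this gap is unavoidable without cryptography. We prove that it disappears when the same users report repeatedly. Our aggregator is online, uses one bit per user per round, and lets honest inputs vary arbitrarily across users and rounds. Over $T$ rounds with $n$ users, its average error is

$$O\left(d\sqrt{\frac{m}{n\epsilon^2}}+\eta m+\frac{\eta\sqrt{dm\ln(e/\eta)}}{\epsilon\sqrt T}\right).$$

A new attack shows that this is optimal up to the logarithm in the last term. The upper bound comes from a general reduction. For every bounded input set, every norm and every number of corrupted users, the estimates approach means that the attacker could have produced by choosing legal inputs. A polynomial-time version gives the same reduction with slower convergence.

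## 1 Introduction

An LDP server must amplify the weak signal in each message, so it also amplifies forged messages. An attacker can therefore cheat in two ways. In *input poisoning*, corrupted users run the prescribed randomizer on false data, which no protocol can prevent. In *output poisoning*, they send whatever messages they like. The ideal defense makes the second attack no stronger than the first.

**Existing Works.** Cheu, Smith and Ullman [2] and Acharya, Sun and Zhang [3] showed that this ideal is out of reach in one round. For frequency estimation, output poisoning gains a factor of about $\sqrt d/\epsilon$ against every non-interactive protocol. The authors of [2] conclude that some cryptography is needed, as in verifiable randomization [6, 7]. Zhao et al. [1] recently treated users with $m$ items. Their Randomized Projection with Clipping (RPC) has optimal error on clean data and limits the damage to $O(\eta\sqrt{dm\ln n}/\epsilon)$.

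**Our Goal.** Telemetry and federated learning systems query the same accounts many times. We ask whether an attacker can collect the amplified damage in every round. Known results on repeated reports [8, 9] assume that honest users sample from a common distribution, which lets the server discard groups that disagree with the majority. We keep the worst-case data of [1], where an honest minority may disagree with everyone else in every round.

**Our Proposal.** We leave the RPC client unchanged and replace the aggregator by *Audited Imputation*. In each round, the server assigns a legal input to every user so as to explain the reports of all small groups at once. An auditor remembers which groups have been hard to explain. Users lose weight when their reports point outside the convex hull of the legal inputs.

We prove three results.

- **A reduction.** Averaged over rounds, output poisoning equals input poisoning up to a vanishing error. This holds in any norm, even with a corrupted majority (Theorem 1).
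- **An efficient version.** The reduction can be carried out with two convex programs per round (Theorem 2).
- **A lower bound.** For sparse vectors, Theorem 1 is optimal up to $\sqrt{\ln(e/\eta)}$ for all $T$. It is optimal up to constants once $T\ge d\ln(e/\eta)/(m\epsilon^2)$ (Theorem 3).

**Table 1.** Order of the $\ell_1$ error per round added to the clean error $d\sqrt{m/(n\epsilon^2)}$ under strong contamination. All errors are capped at order $m$.

| Method | Honest data | Estimates | Added error |
|---|---|---|---|
| RPC in each round [1] | arbitrary | online | $\eta\sqrt{dm\ln n}/\epsilon$ |
| Batch filter [8], $m=1$ | all i.i.d. | one, at the end | $\eta\sqrt{d\ln(1/\eta)}/(\epsilon\sqrt T)$ |
| Theorem 2 (polynomial time) | arbitrary | online | $\eta m+\sqrt{\eta dm\ln n}/(\epsilon\sqrt T)$ |
| Theorem 1 | arbitrary | online | $\eta m+\eta\sqrt{dm\ln(e/\eta)}/(\epsilon\sqrt T)$ |
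| Theorem 3 (lower bound) | arbitrary | any | $\eta m+\eta\sqrt{dm}/(\epsilon\sqrt T)$ |

**Roadmap.** Sections 2 and 3 set up the model. Section 4 gives the algorithm and Section 5 its guarantees. Section 6 covers general values, and Section 7 gives the attack. Sections 8 and 9 discuss related work and limitations. The proofs are in the appendices.

## 2 Preliminaries

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$.

### 2.1 Definition of LDP

A randomizer $Q$ on $\mathcal X$ is $\epsilon$-LDP if $Q(O\mid x)\le e^\epsilon Q(O\mid x')$ for all inputs $x,x'$ and all events $O$. We assume $0<\epsilon\le1$. We write $QP$ for the law of the message when the input has law $P$.

### 2.2 Randomization of Sparse Vectors

Let $\mathcal X=\{x\in\{-1,0,1\}^d:\|x\|_0=m\}$ and $R=\lceil\sqrt m\rceil$. We use RPC [1] with one-bit messages. The server draws $S$ uniformly from $\{-1,1\}^d$. The user computes $u=\mathrm{Clip}(\langle x,S\rangle,R)/R$, where Clip truncates to $[-R,R]$, and sends a random sign $b$ with mean $u\tanh(\epsilon/2)$. This is $\epsilon$-LDP for every $S$.

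As observed in [1], clipping only rescales the mean. By symmetry, $\mathbb E[\mathrm{Clip}(\langle x,S\rangle,R)S]=x/\alpha$ for a constant $\alpha$. If $W$ is a sum of $m$ random signs, then

$$\frac m\alpha=\mathbb E[W\,\mathrm{Clip}(W,R)]\ge\mathbb EW^2-\frac{4\,\mathbb EW^4}{27R^2}\ge\frac{5m}9 .$$

With $\sigma=\alpha R\coth(\epsilon/2)\lesssim\sqrt m/\epsilon$, the decoded report therefore satisfies

$$Y=\sigma bS,\qquad \mathbb E[Y\mid x]=x. \tag{1}$$

Since $\mathbb E|\langle v,S\rangle|\le\|v\|_2$ for all $v$, (1) implies $\|x\|_2\le\sigma$.

## 3 Problem Formulation and Existing Estimators

### 3.1 Problem Formulation

There are $n$ users and $T$ rounds. In round $t$, user $i$ holds $x_{ti}\in\mathcal X$. The inputs are arbitrary and may depend on everything that happened in earlier rounds. Each user runs the randomizer with fresh coins, and the server knows which account sent each message. Before the next round, the server must publish an estimate $\hat\mu_t$ of $\mu_t=\frac1n\sum_ix_{ti}$.

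Let $K$ be the closed convex hull of $\mathcal X$. For a norm $\|\cdot\|$ on $\mathbb R^d$, define

$$D=\max_{x,x'\in K}\|x-x'\|,\qquad G=\mathbb E\|\mathcal N(0,I_d)\|,\qquad \Lambda=\max_{\|v\|_2=1}\|v\|.$$

Always $\Lambda\le\sqrt{\pi/2}\,G$ and $D\le2\sigma\Lambda$. For sparse vectors in $\ell_1$, we have $D=2m$, $G\le d$ and $\Lambda=\sqrt d$.

### 3.2 Threat Model

**Attacker's goals.** The attacker maximizes the average error $\frac1T\sum_t\mathbb E\|\hat\mu_t-\mu_t\|$.

**Attacker's capabilities.** The attacker controls the messages of a set $\mathcal C$ of at most $q=\eta n$ users, where $1\le q\le n$. As in [1], there are two models.

- Under *additive contamination*, $\mathcal C$ is fixed in advance.
- Under *strong contamination*, the attacker may add users to $\mathcal C$ in any round, after seeing that round's honest messages and before they are delivered. Here $\mathcal C$ denotes the final set.

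A corrupted user who stays silent is assigned an arbitrary bit, so selective dropout [11] is covered.

**Attacker's knowledge.** The attacker is computationally unbounded and knows everything except the coins of future rounds.

We write $Y_{ti}$ for the report that user $i$ would produce honestly, $\xi_{ti}=Y_{ti}-x_{ti}$ for its noise, and $Z_{ti}=\pm\sigma S_{ti}$ for the decoded report received. The $n\times d$ matrices $S_t,\xi_t,Z_t$ have these vectors as rows. A quantity indexed by $t$ is *predictable* if it is determined before $S_t$ is drawn.

### 3.3 Existing Solutions

RPC publishes $\frac1n\sum_iZ_{ti}$. It has no memory, so the same attack works in every round. The filters of [8, 9] do use memory, but they look for directions of excess variance. In our setting, honest users who share an input create such directions too.

## 4 Our Proposal

### 4.1 The Strawman Method

One could test the history of each account separately, but this fails. Suppose the attacker draws a fresh uniform $z_t\in\{-1,1\}^d$ in each round, and all corrupted users send $\mathrm{sign}\langle z_t,S_{ti}\rangle$, breaking ties at random. Each account then shows fair coin flips, independent of its vectors $S_{ti}$. An honest user with uniformly random inputs shows exactly the same law.

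The attack is visible only in the group. The corrupted reports have a mean of $\ell_1$ norm about $\sqrt{dm}/\epsilon$, while every honest group has its mean in $K$. We therefore test groups for membership in $K$.

### 4.2 The General Framework

The server keeps weights $w_{ti}\in[0,1]$ and chooses *imputed inputs* $\hat x_{ti}\in K$. The residual matrix $V_t$ has rows $w_{ti}(Z_{ti}-\hat x_{ti})$. Thus $V_t^\top\mathbf 1_A$ is the unexplained part of the reports of a group $A$.

An *auditor* uses $V_1,\dots,V_{t-1}$ to build a convex score $\Psi_t:\mathbb R^{n\times d}\to[0,\infty)$ with $\Psi_t(0)=0$. It also specifies two numbers $L,\nu$ and a check on $S_t$. A round is *regular* if $S_t$ passes the check. The attacker cannot influence this event.

### 4.3 Two Auditors

Fix $\beta\in(0,1/4]$, which controls how much weight honest users may lose. Let $\mathcal A$ be the family of sets of at most $q$ users. With the universal constant $c_1$ of Lemma 1 (Appendix A), put

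$$h=q\ln(en/q)\ge\ln|\mathcal A|,\qquad \kappa=c_1\sigma^2,\qquad B=\kappa(TG^2+\Lambda^2h).$$

**Exhaustive auditor.** Let $v=q\kappa\Lambda^2/\beta^2$. Let $\pi_t$ be the distribution on $\mathcal A$ with $\pi_t(A)\propto\exp(\sum_{s<t}\|V_s^\top\mathbf 1_A\|^2/v)$. Set

$$\Psi_t(V)=v\ln\sum_{A\in\mathcal A}\pi_t(A)\,e^{\|V^\top\mathbf 1_A\|^2/v},\qquad L=8\sqrt{\kappa(G^2+\Lambda^2h)},\qquad \nu=\frac{64qB}{\beta^2}.$$

A round is regular if $\sigma\|S_t^\top a\|\le L/2$ for all $q$-sparse $a$ with $\|a\|_2\le1$.

**Spectral auditor.** This auditor works in the Euclidean norm, and $B$ is computed for that norm. Let

$$\mathcal D=\{\rho\in\mathbb R^{n\times n}:\rho\succeq0,\ \mathrm{tr}\,\rho=1,\ \rho_{ii}\le1/q\text{ for all }i\}.$$

Set

$$\Psi_t(V)=2q\,\mathrm{tr}(V^\top\rho_tV),\qquad L=8\sqrt{\kappa(d+n)},\qquad \nu=\frac{2qB}{\beta^2}+qL^2\Big(\ln n+\frac1\beta\Big).$$

Here $\rho_1=I/n$. To obtain $\rho_{t+1}$, normalize $\exp(\ln\rho_t+V_tV_t^\top/L^2)$ to trace one and project it onto $\mathcal D$ in quantum relative entropy. A round is regular if $\sigma\|S_t\|_{\rm op}\le L/2$.

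### 4.4 The Complete Algorithm

**Algorithm 1 (Audited Imputation).** Set $\gamma=\beta/(2L^2)$, $\lambda=\nu/(qT)$ and $w_{1i}=1$. Fix any $x_0\in K$. In a regular round $t$:

1. **Impute.** Find $\hat X_t\in K^n$, with rows $\hat x_{ti}$, that minimizes $\Psi_t(\mathrm{diag}(w_t)(Z_t-X))$ over $X\in K^n$. Let $V_t$ be the residual. Take a subgradient $g_t\in\partial\Psi_t(V_t)$, with rows $g_{ti}$, that certifies optimality:
$$w_{ti}\langle g_{ti},x-\hat x_{ti}\rangle\le0\quad\text{for all }i\text{ and all }x\in K.\tag{2}$$
2. **Publish** $\hat\mu_t=\frac1n\sum_i\big(w_{ti}Z_{ti}+(1-w_{ti})\hat x_{ti}\big)$.
3. **Charge** user $i$ the amount $\ell_{ti}=\min_{x\in K}\langle g_{ti},Z_{ti}-x\rangle$.
4. **Update** $w_{t+1,i}$ to $w_{ti}-\gamma(\ell_{ti}-\lambda)$, truncated to $[0,1]$. Pass $V_t$ to the auditor.

In an irregular round, set $\hat x_{ti}=\hat\mu_t=x_0$, set $V_t$, $g_t$ and $\ell_t$ to zero, and run step 4.

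The algorithm only post-processes the reports, so its privacy guarantee is that of running RPC in each round. For sparse vectors, $K=\{x:\|x\|_\infty\le1,\ \|x\|_1\le m\}$. A round with the spectral auditor then consists of a convex quadratic program and an entropy projection, both of polynomial size. We treat convex programs as solved exactly. The exhaustive auditor enumerates $\mathcal A$ and takes exponential time.

## 5 Theoretical Analysis

### 5.1 Reduction to Input Poisoning

Define

$$\tilde\mu_t=\frac1n\Big(\sum_{i\notin\mathcal C}x_{ti}+\sum_{i\in\mathcal C}\hat x_{ti}\Big).$$

Every point of $K$ is the mean of a randomized legal input. So $\tilde\mu_t$ is a mean that input poisoning can produce, and $\|\tilde\mu_t-\mu_t\|\le\eta D$. The next two theorems hold under strong contamination, and hence also under additive contamination.

**Theorem 1.** For every norm and all $1\le q\le n$, Algorithm 1 with the exhaustive auditor satisfies

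$$\frac1T\sum_{t=1}^T\mathbb E\|\hat\mu_t-\tilde\mu_t\|\lesssim\frac{\sigma G}{\sqrt n}+\beta\eta D+\frac\sigma\beta\left(G\sqrt{\frac\eta n}+\Lambda\eta\sqrt{\frac{\ln(e/\eta)}T}\right).$$

**Theorem 2.** Let $n\ge d$. For every norm and all $1\le q\le n$, Algorithm 1 with the spectral auditor satisfies

$$\frac1T\sum_{t=1}^T\mathbb E\|\hat\mu_t-\tilde\mu_t\|\lesssim\sigma\Lambda\sqrt{\frac dn}+\beta\eta D+\frac{\sigma\Lambda}\beta\left(\sqrt{\frac{\eta d}n}+\sqrt{\frac{\eta\ln(en)}T}\right).$$

The proofs are in Appendices A–C.

**Remark 1.** If $n,T\to\infty$ and $\beta\to0$ slowly, the bound of Theorem 1 tends to zero. So does that of Theorem 2, provided $T/\ln n\to\infty$. This remains true with $q=n$, in which case the server needs no bound on the number of corrupted users.

### 5.2 Estimation Error for Sparse Vectors

Taking $\beta=1/4$ and adding $\|\tilde\mu_t-\mu_t\|_1\le2\eta m$ gives the following.

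**Corollary 1.** With the exhaustive auditor,

$$\frac1T\sum_t\mathbb E\|\hat\mu_t-\mu_t\|_1\lesssim d\sqrt{\frac m{n\epsilon^2}}+\eta m+\frac{\eta\sqrt{dm\ln(e/\eta)}}{\epsilon\sqrt T}.$$

With the spectral auditor and $n\ge d$, the last term becomes $\sqrt{\eta dm\ln(en)}/(\epsilon\sqrt T)$.

**Remark 2.** The amplified term falls below $\eta m$ after $d\ln(e/\eta)/(m\epsilon^2)$ rounds. Populations with more items per user reach this point sooner.

**Remark 3.** Attacks on a single item are measured by $\ell_\infty$. There Theorem 1 gives average error of order $\sqrt{m\ln(2d)/(n\epsilon^2)}+\eta+\eta\sqrt{m\ln(e/\eta)/(\epsilon^2T)}$, even if the target changes in every round.

## 6 Extension to General Numerical Values

Let $\mathcal X$ be any closed subset of the Euclidean ball of radius $r$. Following the hemisphere mechanism of [18], draw $S\sim\mathcal N(0,I_d)$ and use $u=(\|x\|_2/r)\,\mathrm{sign}\langle x,S\rangle$. Then (1) holds with $\sigma=\sqrt{\pi/2}\,r\coth(\epsilon/2)$.

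The proofs use only (1) and the bound $\mathbb Ee^{\langle v,S\rangle}\le e^{\|v\|_2^2/2}$. Hence **Theorems 1 and 2 hold for every bounded input set**. The spectral version is efficient whenever linear functions can be optimized efficiently over $K$. For clipped gradients, which may depend on earlier estimates, the long-run $\ell_2$ damage is $O(\eta r)$, compared with $\eta r/\epsilon$ in one round.

Other clients can be protected as well. Suppose honest decoded reports satisfy $\mathbb Ee^{\langle v,Y-x\rangle}\le e^{2\sigma^2\|v\|_2^2}$, and every admissible message decodes to a vector of norm at most $M$. Unary encoding is an example. Use the exhaustive auditor with $L=2M\sqrt q$ and $\nu=qB/\beta^2+qL^2/\beta$, and declare all rounds regular. The same proof gives Theorem 1 with the extra term $\eta M/\sqrt{\beta T}$.

## 7 Attack Strategies

We now allow any protocol in which each user applies an $\epsilon$-LDP randomizer to the current input in each round. The server may choose the randomizers using its own coins and all earlier rounds. It may also postpone every estimate to the end. Let $\mathcal R$ be the minimax average $\ell_1$ error of such protocols on $m$-sparse inputs.

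**Theorem 3.** Let $d\ge2$ and $1\le q\le n/2$. Then $\mathcal R\ge2\eta m$, and

$$\mathcal R\gtrsim\min\left\{m,\ d\sqrt{\frac m{n\epsilon^2}}\right\}+\theta\min\left\{m,\ \frac{\eta\sqrt{dm}}{\epsilon\sqrt T}\right\}.$$

Here $\theta=1$ under strong contamination, and $\theta=1/\sqrt{\ln(en)}$ under additive contamination.

The attack, given in Appendix D, hides a fresh random signal in each round. For each user it tracks the likelihood ratio between the true input distribution and a null distribution. It corrupts just enough users to keep the whole transcript exactly null. The fraction corrupted is governed by the running maximum of a martingale, which produces the factor $\sqrt T$.

Combining Theorem 3 with Remark 1 gives the exact limit.

**Corollary 2.** Fix $d\ge2$, $m$, $\epsilon$ and $\eta\le1/2$. In both models, $\mathcal R\to2\eta m$ as $n,T\to\infty$. The limit depends on neither $d$ nor $\epsilon$.

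**Remark 4.** Averaging over rounds is necessary. An attacker who stays honest until a chosen round can run the attack with $T=1$ in that round.

## 8 Related Works

### 8.1 Attacks and Defenses under LDP

Poisoning of LDP protocols was studied systematically in [2, 4], and [5] is a recent survey. Our attack extends the one-round coupling arguments of [2, 3] to an online attacker with one budget for all rounds. The clean term in Theorem 3 is a known rate. We prove it for sample means by the method of [19].

### 8.2 Repeated Reports

The closest works are by Chhor and Sentenac [8] and by Kane et al. [9]. Building on the untrusted batches of [10], the first obtains $1/\sqrt T$ decay under LDP when all samples come from one distribution. The second introduces online robust mean estimation and the aim of bounding the total damage of persistently corrupted sources. Its honest sources are identically distributed, and the corrupted fraction is small. Neither work treats arbitrary inputs or gives a reduction to input poisoning. Byzantine optimization also uses history [16, 17], in order to control the final model rather than the estimate of each round.

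### 8.3 Robust Statistics

Controlling the sums of all small groups is the idea of resilience [12]. Fitting one parameter per sample while reweighting appears in [13]. Matrix multiplicative weights and regret bounds were applied to outlier filtering in [14, 15]. Our weight update is composite mirror descent [21]. We add the charge $\ell_{ti}$, which for an honest user is bounded by a linear function of the privacy noise, whatever the data are.

## 9 Conclusion

The amplification of poisoning by LDP cannot be sustained by a fixed set of accounts. Over many rounds, the server can confine the attacker to choosing inputs, without cryptography and without assumptions on the honest data.

The result requires linkable accounts and fresh noise in each round. Privacy loss therefore composes as usual for a user whose value never changes. We have not optimized constants or run experiments. Two gaps remain. One is the logarithmic factor between Theorems 1 and 3. The other is the dependence on $\sqrt\eta$, instead of $\eta$, in the last term of Theorem 2.

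## Appendix A: Bounds on the Privacy Noise

Let $\mathbb E_t$ denote expectation given everything that precedes the draw of $S_t$.

We use the tail form of Talagrand's comparison theorem [20, Theorem 4.1], applied to the dual unit ball. It gives a universal $c_0\ge1$ with the following property. If $\mathbb Ee^{\langle u,\zeta\rangle}\le e^{2\sigma^2\|u\|_2^2}$ for all $u$, then

$$\mathrm P\big(\|\zeta\|>c_0\sigma(G+\Lambda s)\big)\le e^{-s^2}\quad\text{for all }s\ge0.\tag{3}$$

**Lemma 1.** Let $c_1=8c_0^2$. Let $a\in\mathbb R^n$ be predictable with $\|a\|_2\le1$, and let $\zeta$ be $\xi_t^\top a$ or $\sigma S_t^\top a$. Then

$$\mathbb E_t\exp\big(\|\zeta\|^2/(\kappa\Lambda^2)\big)\le e^{G^2/\Lambda^2}.$$

In particular, $\mathbb E_t\|\zeta\|^2\le\kappa G^2$.

*Proof.* Let $Y'$ be an independent copy of a report $Y$. Jensen's inequality and the convexity of $\cosh$ give

$$\mathbb Ee^{\langle u,Y-x\rangle}\le\mathbb E\cosh\langle u,Y-Y'\rangle\le\mathbb E\cosh(2\sigma\langle u,S\rangle)\le e^{2\sigma^2\|u\|_2^2}.$$

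The rows are conditionally independent, so (3) applies to both choices of $\zeta$. Thus $\|\zeta\|^2/(\kappa\Lambda^2)$ is stochastically dominated by $(G^2/\Lambda^2+E)/4$, where $E$ is standard exponential. Its exponential moment is at most $\frac43e^{G^2/(4\Lambda^2)}$. This is at most $e^{G^2/\Lambda^2}$ because $G^2/\Lambda^2\ge2/\pi$. ∎

The next lemma handles the dependence of $\mathcal C$ on the noise.

**Lemma 2.** For each $A\in\mathcal A$, let $N_t(A)$ be determined by the end of round $t$, with $\mathbb E_t\exp(N_t(A)/(\kappa\Lambda^2))\le e^{G^2/\Lambda^2}$. Then $\mathbb E\max_A\sum_tN_t(A)\le B$.

*Proof.* By the tower rule,

$$\mathbb E\sum_A\exp\Big(\sum_tN_t(A)/(\kappa\Lambda^2)\Big)\le e^{h+TG^2/\Lambda^2}.$$

Bound the maximum by the sum and apply Jensen's inequality. ∎

## Appendix B: Properties of the Auditors

Inner products of matrices are entrywise. For the spectral auditor, $\|\cdot\|$ below is Euclidean.

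**Lemma 3.** For both auditors, $\nu\ge\max\{qB,\ qL^2/\beta\}$, and each round is irregular with probability at most $1/n$. Moreover:

(i) For every $A\in\mathcal A$, $\sum_t\|V_t^\top\mathbf 1_A\|^2\le\sum_t\Psi_t(V_t)+\nu$.

(ii) If $a_t(A)\in[0,1]^n$ is predictable for each $A\in\mathcal A$, then
$$\mathbb E\max_A\sum_t\Psi_t\big(\beta^{-1}\mathrm{diag}(a_t(A))\,\xi_t\big)\le\nu.$$

(iii) In a regular round, for every $g\in\partial\Psi_t(V)$, every $X\in K^n$ and every $a$ with $\|a\|_2\le1$,
$$\langle g,\mathrm{diag}(a)(Z_t-X)\rangle^2\le4L^2\langle g,V\rangle.$$

*Proof.* The bounds on $\nu$ follow from the definitions.

**Regular rounds.** For each support of size $q$, take a $1/2$-net of the Euclidean unit sphere. This gives at most $\binom nq5^q\le e^{3h}$ vectors in total. By Lemma 1 and Markov's inequality, all of them satisfy

$$\sigma^2\|S_t^\top a\|^2\le\kappa(G^2+4\Lambda^2h),$$

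except with probability $e^{-h}\le1/n$. Passing from the nets to the spheres doubles the norm, which gives the bound $L/2$. The same argument with $q$ replaced by $n$ covers the spectral auditor.

The attacker changes only signs, and these can be absorbed into $a$. Also, $\|X^\top a\|\le\sigma\Lambda\|a\|_1$ for $X\in K^n$. In a regular round, therefore,

$$\|(Z_t-X)^\top a\|\le L\tag{4}$$

for all $q$-sparse $a$ with $\|a\|_2\le1$. For the spectral auditor, (4) holds without the sparsity condition.

**Exhaustive auditor.** The scores telescope:

$$\sum_t\Psi_t(V_t)=v\ln\Big(\frac1{|\mathcal A|}\sum_{A'}e^{\sum_t\|V_t^\top\mathbf 1_{A'}\|^2/v}\Big)\ge\sum_t\|V_t^\top\mathbf 1_A\|^2-vh.$$

Since $vh\le qB/\beta^2$, this proves (i).

For (ii), write $a=a_t(A)$ and put $N_t(A)=(\beta^2/q)\,\Psi_t(\beta^{-1}\mathrm{diag}(a)\xi_t)$. Then

$$e^{N_t(A)/(\kappa\Lambda^2)}=\sum_{A'}\pi_t(A')\exp\left(\frac1{\kappa\Lambda^2}\Big\|\frac1{\sqrt q}\sum_{i\in A'}a_i\xi_{ti}\Big\|^2\right).$$

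As $\pi_t$ is predictable, Lemmas 1 and 2 bound the expectation in (ii) by $qB/\beta^2$.

For (iii), every subgradient has the form $g=2\sum_A\pi'(A)\mathbf 1_Au_A^\top$. Here $\pi'$ is a probability vector, $u_A$ has dual norm $\|V^\top\mathbf 1_A\|$, and $\langle u_A,V^\top\mathbf 1_A\rangle=\|V^\top\mathbf 1_A\|^2$. Hence $\langle g,V\rangle=2\sum_A\pi'(A)\|V^\top\mathbf 1_A\|^2$. By (4) and Cauchy–Schwarz,

$$|\langle g,\mathrm{diag}(a)(Z_t-X)\rangle|\le2L\sum_A\pi'(A)\|V^\top\mathbf 1_A\|\le L\sqrt{2\langle g,V\rangle}.$$

**Spectral auditor.** For (i) we use the standard argument of [22]. By (4), the matrix $\Gamma_t=V_tV_t^\top/L^2$ satisfies $0\preceq\Gamma_t\preceq I$. Let KL denote quantum relative entropy. For $\rho^*\in\mathcal D$,

$$\begin{aligned}\mathrm{KL}(\rho^*\|\rho_t)-\mathrm{KL}(\rho^*\|\rho_{t+1})&\ge\langle\rho^*,\Gamma_t\rangle-\ln\mathrm{tr}\,e^{\ln\rho_t+\Gamma_t}\\&\ge\langle\rho^*,\Gamma_t\rangle-2\langle\rho_t,\Gamma_t\rangle.\end{aligned}$$

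The first step is the Pythagorean inequality for the projection. The second uses the Golden–Thompson inequality and $e^{\Gamma_t}\preceq I+2\Gamma_t$.

Take $\rho^*$ to be $\mathbf 1_A\mathbf 1_A^\top/q$, with $1/q$ added to $q-|A|$ diagonal entries outside $A$. Sum over $t$ and use $\mathrm{KL}(\rho^*\|I/n)\le\ln n$. This proves (i) with additive term $qL^2\ln n$.

For (ii), diagonalize $\rho_t$. Then $\mathrm{tr}(\xi_t^\top\mathrm{diag}(a)\rho_t\mathrm{diag}(a)\xi_t)$ is a predictable convex combination of terms $\|\xi_t^\top a'\|_2^2$ with $\|a'\|_2\le1$. By convexity of the exponential, Lemmas 1 and 2 give the bound $2qB/\beta^2$.

For (iii), we have $g=4q\rho_tV$ and $\langle g,V\rangle=4q\|\rho_t^{1/2}V\|_F^2$. Also

$$\|\rho_t^{1/2}\mathrm{diag}(a)(Z_t-X)\|_F^2\le L^2\sum_ia_i^2(\rho_t)_{ii}\le L^2/q.$$

Cauchy–Schwarz completes the proof. ∎

## Appendix C: Proofs of Theorems 1 and 2

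Let $H=[n]\setminus\mathcal C$ and $p_{ti}=1-w_{ti}$. Define

$$\phi_t=\langle g_t,V_t\rangle,\qquad\Phi=\sum_t\phi_t,\qquad U=\sum_t\sum_{i\in H}p_{ti}.$$

We first bound $\Phi$, which controls the residuals, and $U$, which is the weight lost by honest users.

**Step 1: the charges.** By (2), the minimum defining $\ell_{ti}$ is attained at $\hat x_{ti}$ whenever $w_{ti}>0$. Together with convexity and $\Psi_t(0)=0$, this gives

$$\sum_iw_{ti}\ell_{ti}=\phi_t\ge\Psi_t(V_t)\ge0.\tag{5}$$

Apply Lemma 3(iii) with $a$ proportional to $\ell_t$ and with the rows of $X$ attaining the minima in the charges. Then $\|\ell_t\|_2^2\le4L^2\phi_t$, so

$$\frac\gamma2\sum_t\|\ell_t\|_2^2\le\beta\Phi.\tag{6}$$

For $i\in H$, the true input is a candidate in the minimum, so $\ell_{ti}\le\langle g_{ti},\xi_{ti}\rangle$. Convexity also gives $\langle g_t,V'\rangle\le\Psi_t(V')+\phi_t$ for every matrix $V'$. Hence, for every $a\ge0$ supported on $H$,

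$$\sum_ia_i\ell_{ti}\le\beta\,\Psi_t\big(\beta^{-1}\mathrm{diag}(a)\xi_t\big)+\beta\phi_t.$$

All of these statements hold trivially in irregular rounds.

Use the last inequality with $a_i=\mathbf 1(i\notin\mathcal C)$ and with $a_i=p_{ti}\mathbf 1(i\notin\mathcal C)$. Both vectors are predictable when $\mathcal C$ is replaced by a fixed set. Lemma 3(ii) therefore gives random variables $N,N'$, each of mean at most $\nu$, such that

$$\sum_t\sum_{i\in H}\ell_{ti}\le\beta(N+\Phi),\qquad\sum_t\sum_{i\in H}p_{ti}\ell_{ti}\le\beta(N'+\Phi).\tag{7}$$

**Step 2: the weights.** Fix a user and drop the index $i$. The value $p_{t+1}$ is the projection of $p_t+\gamma(\ell_t-\lambda)$ onto $[0,1]$. Thus, for $p^*\in[0,1]$,

$$(\lambda-\ell_t)(p_{t+1}-p^*)\le\frac{(p_t-p^*)^2-(p_{t+1}-p^*)^2-(p_{t+1}-p_t)^2}{2\gamma}.$$

Add the inequality $\ell_t(p_{t+1}-p_t)\le\frac\gamma2\ell_t^2+\frac1{2\gamma}(p_{t+1}-p_t)^2$ and sum over $t$. Since $p_1=0$, we have $\sum_tp_{t+1}\ge\sum_tp_t$. Therefore

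$$\sum_t(\lambda-\ell_t)(p_t-p^*)\le\frac{(p^*)^2}{2\gamma}+\frac\gamma2\sum_t\ell_t^2.\tag{8}$$

Taking $p^*=0$ on $H$ and $p^*=1$ on $\mathcal C$ yields

$$\sum_tw_{ti}\ell_{ti}\le\frac\gamma2\sum_t\ell_{ti}^2+\begin{cases}\sum_t\ell_{ti},&i\in H,\\ \lambda T+1/(2\gamma),&i\in\mathcal C.\end{cases}$$

Sum over all users and apply (5)–(7). Since $\lambda qT=\nu$ and $q/(2\gamma)\le\nu$, we obtain $\Phi\le\beta N+2\beta\Phi+2\nu$. As $\beta\le1/4$,

$$\mathbb E\Phi\le4.5\,\nu.\tag{9}$$

Now sum (8) over $H$ alone, with $p^*=0$. By (6) and (7), $\lambda U\le\beta N'+2\beta\Phi$, so

$$\mathbb EU\le10\beta qT.\tag{10}$$

**Step 3: the error.** In a regular round,

$$n(\hat\mu_t-\tilde\mu_t)=\sum_{i\in H}p_{ti}(\hat x_{ti}-x_{ti})+\sum_{i=1}^nw_{ti}\xi_{ti}-\sum_{i\in\mathcal C}w_{ti}\xi_{ti}+V_t^\top\mathbf 1_{\mathcal C}.$$

We bound the expected sum over $t$ of the norm of each term.

- The first contributes at most $10\beta qTD$, by (10). This holds in every norm.
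- The second contributes at most $TG\sqrt{n\kappa}$, by Lemma 1, because $w_t$ is predictable.
- The third contributes at most $\sqrt{TqB}\le\sqrt{T\nu}$. This follows from Cauchy–Schwarz and Lemma 2 with $N_t(A)=\|\sum_{i\in A}w_{ti}\xi_{ti}\|^2/q$.
- The fourth contributes at most $\sqrt{5.5\,T\nu}$, by Cauchy–Schwarz, Lemma 3(i), (5) and (9).

An irregular round has error at most $D$ and probability at most $1/n$. Altogether,

$$\frac1T\sum_t\mathbb E\|\hat\mu_t-\tilde\mu_t\|\le10\beta\eta D+\frac Dn+G\sqrt{\frac\kappa n}+\frac4n\sqrt{\frac\nu T}.$$

For the exhaustive auditor, substitute $\nu=64qB/\beta^2$ and use $D\lesssim\sigma G$. This proves Theorem 1.

For the spectral auditor, $d\le n$ and $h\le n$ give $\nu\lesssim q\sigma^2(Td+n\ln(en))/\beta^2$. The last three terms of the decomposition have been bounded in the Euclidean norm. Converting them to the target norm costs a factor $\Lambda$. This proves Theorem 2. ∎

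## Appendix D: Proof of Theorem 3

### D.1 Input Poisoning

Fix $x\in\mathcal X$ and two disjoint groups of $q$ users. In one scenario, both groups hold $x$, and the second runs its randomizers on $-x$. In the other, both hold $-x$, and the first runs its randomizers on $x$. The remaining users have the same inputs in both scenarios. The transcripts have the same law, and the means differ by $4\eta m$ in every round. Hence $\mathcal R\ge2\eta m$.

### D.2 The Hard Distributions

Let $k=\lfloor d/m\rfloor$, so that $mk\ge\max\{2,d/2\}$. Split the first $mk$ coordinates into $m$ blocks of size $k$, and ignore the rest. For $z\in\{-1,1\}^{mk}$ and $\delta\in(0,1]$, define $P_z$ as follows. Independently in each block, choose a uniform coordinate $j$ and give it a random sign with mean $\delta z_j$. Let $P_0$ be the version with fair signs. Then $P_z$ has mean $\delta z/k$, and

$$\frac{dP_z}{dP_0}(x)=\prod_j(1+\delta z_jx_j).$$

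We draw $z_1,\dots,z_T$ independently and uniformly, and draw the inputs of round $t$ independently from $P_{z_t}$. A lower bound on the expected error for these random inputs is a lower bound on $\mathcal R$.

For any $\epsilon$-LDP randomizer $Q$, any law $P$ and almost every message $y$, consider $f_y(x)=\frac{dQ(\cdot\mid x)}{d(QP)}(y)$. It has mean 1 under $P$, and its values lie in some interval $[b,e^\epsilon b]$. Therefore

$$\mathrm{Var}_P(f_y)\le(e^\epsilon b-1)(1-b)\le\sinh^2(\epsilon/2)\le0.28\,\epsilon^2.\tag{11}$$

### D.3 Trusted Environments

Suppose there is no attack, and let $\delta=\frac14\min\{1,k\sqrt{m/(n\epsilon^2)}\}$. Fix a round and drop its index. Condition on the server's coins and the earlier messages, which determine the randomizers $Q_1,\dots,Q_n$. Later messages carry no further information about this round. Let $\bar z$ be the posterior mean of $z$.

Let $z^j$ be $z$ with coordinate $j$ flipped, and let $F_z$ be the joint density of the round's messages. Revealing the other coordinates of $z$ can only increase $\mathbb E\bar z_j^2$. Squared Hellinger distance is subadditive over products and is at most $\chi^2$. Hence

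$$\mathbb E\bar z_j^2\le\mathbb E\int\frac{(F_z-F_{z^j})^2}{2(F_z+F_{z^j})}\le\mathbb E\int\big(\sqrt{F_z}-\sqrt{F_{z^j}}\big)^2\le\sum_i\mathbb E\,\chi^2(Q_iP_{z^j}\|Q_iP_z).$$

Put $\psi_j=1-dP_{z^j}/dP_z=2\delta z_jx_j/(1+\delta z_jx_j)$. Under $P_z$, these functions are centered and orthogonal, with second moment $4\delta^2/(k(1-\delta^2))$. Each divergence above equals $\int(\mathbb E_{P_z}[\psi_jf_y])^2\,d(Q_iP_z)(y)$. Bessel's inequality and (11) therefore give

$$\mathbb E\|\bar z\|_2^2\le1.2\,n\epsilon^2\delta^2/k.$$

The sample mean satisfies $\mathbb E\|\mu\|_2^2\le\delta^2m/k+m/n$. By Cauchy–Schwarz,

$$(\mathbb E\langle\bar z,\mu\rangle)^2\le1.2(\delta m)^2\Big(\frac{n\epsilon^2\delta^2}{mk^2}+\frac{\epsilon^2}{mk}\Big)\le0.675\,(\delta m)^2.$$

Finally, $\mathbb E\langle z-\bar z,\hat\mu\rangle=0$ and $\mathbb E\langle z,\mu\rangle=\delta m$, so

$$\mathbb E\|\hat\mu-\mu\|_1\ge\tfrac12\,\mathbb E\langle z-\bar z,\mu-\hat\mu\rangle\ge\delta m/12.$$

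This gives the first minimum in Theorem 3.

### D.4 Untrusted Environments

Let $c=1/64$. Under strong contamination, put $p=2$ and $a=1$. Under additive contamination, put $p=2\log_2(32n)$ and $a=1+4c\eta$. In both cases, let

$$\delta=\frac1{\sqrt{p-1}}\min\left\{1,\ \frac{c\eta\sqrt k}{\epsilon\sqrt T}\right\}.$$

It suffices to show $\mathcal R\gtrsim\delta m$. If $\delta^2mnT<32$, then $\delta m\lesssim\sqrt{m/n}$, and the claim follows from D.3. Assume from now on that $\delta^2mnT\ge32$.

**An attack without a budget.** Fix a user, with randomizer $Q_t$ and delivered message $y_t$ in round $t$. Define

$$r_t=\frac{d(Q_tP_{z_t})}{d(Q_tP_0)},\qquad M_t=\prod_{s\le t}r_s(y_s),\qquad M_t^*=\max\{a,M_1,\dots,M_t\},\qquad\omega_t=\frac{M_t}{M_t^*},$$

with $\omega_0=1/a$. The attacker treats each user independently, as follows.

1. At the start, it corrupts the user with probability $1-1/a$.
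2. If an uncorrupted user generates $y$ in round $t$, it lets $y$ pass with probability $\min\{1,1/(\omega_{t-1}r_t(y))\}$. Otherwise it corrupts the user.
3. A corrupted user, old or new, delivers a fresh message whose density relative to $Q_tP_0$ is proportional to $1-\min\{1,\omega_{t-1}r_t(y)\}$.

We claim that, given $z_1,\dots,z_T$ and the server's view through round $t$, users are uncorrupted independently with their respective probabilities $\omega_t$. Suppose this holds after round $t-1$. Relative to $Q_tP_0$, the event that a user stays uncorrupted and delivers $y$ has density $\min\{1,\omega_{t-1}r_t(y)\}$. Rule 3 supplies exactly the remaining density. So the delivered message has law $Q_tP_0$, and the new posterior is $\min\{1,\omega_{t-1}r_t(y_t)\}=\omega_t$.

This proves the claim. It also shows that the server's whole view is independent of $z_1,\dots,z_T$.

**The number of corruptions.** Condition on the server's view. The factors $r_t(y_t)$ are then independent functions of the vectors $z_t$.

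Let $J$ range over the sets with at most one coordinate in each block. The functions $k^{|J|/2}\prod_{j\in J}x_j$ are orthonormal under $P_0$. Let $\hat f_t(J)$ be the coefficients of $f_{y_t}$ in this system. Expanding $dP_{z_t}/dP_0$ gives

$$r_t(y_t)=1+\sum_{J\ne\emptyset}(\delta/\sqrt k)^{|J|}\hat f_t(J)\prod_{j\in J}z_{tj},$$

and (11) gives $\sum_{J\neq\emptyset}\hat f_t(J)^2\le0.28\,\epsilon^2$. In particular, $M_t$ is a martingale with mean 1.

Hypercontractivity [23] states that $\|F\|_{L^p}^2\le\sum_J(p-1)^{|J|}\hat F(J)^2$ for $p\ge2$ and any function $F$ of uniform signs with Fourier coefficients $\hat F(J)$. Since $(p-1)\delta^2/k\le1$,

$$\|M_T-1\|_{L^p}^2\le\big(1+0.28\,\epsilon^2(p-1)\delta^2/k\big)^T-1\le c^2\eta^2.$$

By Doob's inequality,

$$\big\|\max_t|M_t-1|\big\|_{L^p}\le2c\eta.\tag{12}$$

Under strong contamination, a user is eventually corrupted with probability

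$$\mathbb E[1-M_T/M_T^*]\le\mathbb E[M_T^*-M_T]=\mathbb E[M_T^*-1]\le2c\eta.$$

By Markov's inequality, more than $q$ users are corrupted with probability at most $1/32$.

Under additive contamination, the initial set exceeds $q$ users with probability at most $4c=1/16$. By (12), $\mathrm P(M_T^*>a)\le2^{-p}$. A given user is corrupted after the start with probability

$$\frac1a-\mathbb E\omega_T=\mathbb E\Big[M_T\Big(\frac1a-\frac1{M_T^*}\Big)\Big]\le\|M_T\|_{L^2}\,2^{-p/2}\le\frac1{16n}.$$

So in both models, the attack obeys the rules with probability at least $7/8$. The actual attacker follows it until a rule would be broken.

**The error.** We have

$$\frac1T\sum_t\|\hat\mu_t-\mu_t\|_1\ge\frac1T\sum_t\langle z_t,\mu_t\rangle-\frac1T\sum_t\langle z_t,\hat\mu_t\rangle.$$

Under the attack without a budget, the last average is symmetric about zero, so it is nonpositive with probability at least $1/2$. The first average on the right is $m$ times the mean of $mnT$ independent signs of mean $\delta$. By Chebyshev's inequality, it is at least $\delta m/2$ with probability at least $1-4/(\delta^2mnT)\ge7/8$.

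With probability at least $1/4$, both events occur and the attack obeys the rules. Therefore $\mathcal R\ge\delta m/8$, which completes the proof of Theorem 3. ∎
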